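# Online Parameter-Free Learning of Multiple Tasks with Hidden Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parameter-free method that learns a bias vector for every group of tasks at once. The groups are unknown and may overlap, and the data may be adversarial. The across-tasks regret bound never exceeds that of Denevi, Stamos and Pontil (2020), and it can be polynomially smaller. With $n$ points per task, their bound charges each task $\sqrt n$ for a unit deviation from the common bias, even when many tasks share that deviation. Up to logarithms, we reduce this charge to $(nm/q)^{1/4}+\sqrt m$. Here $m\in[1,n]$ bounds the top eigenvalue of a task's Gram matrix, and $q$ is a computational budget. The choice $q=n$ is minimax optimal up to logarithms. The choice $q=1$ runs in polynomial time, and its exponent $1/4$ is optimal under the bipartite planted clique conjecture.

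## 1 INTRODUCTION

Tasks with few examples can be learned faster if they have something in common. The simplest thing to share is a bias vector that lies near all the target vectors. Denevi, Stamos and Pontil [1] showed how to learn such a vector online, without tuning. For $T$ tasks of $n$ points, their main theorem bounds the regret against $w_1,\dots,w_T$ by roughly
$$\sqrt n\sum_t\|w_t-\theta\|+\|\theta\|\sqrt{nT}\qquad\text{for every }\theta .$$

This bound rewards only what all the tasks share. A direction used by a thousand tasks out of a million is paid for a thousand times. We ask how much of that cost can be removed when nobody says which tasks belong together, and how much computation this takes.

**Contributions.** Our main result, Thm. 4, strengthens [1, Thm. 5] by adding a bias for each of arbitrarily many groups chosen in hindsight. It is dimension-free and needs no separation between groups. It covers clusters, hierarchies, sparse dictionaries and low-rank structure. Two variants replace the top eigenvalue in the bound by the variation of the data along the relevant bias.

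We also prove three lower bounds. The first gives the minimax regret for $K$ clusters, which is $\Theta(T\sqrt{m\log K}+\sqrt{nKT})$ over a wide range of $m$. The second shows unconditionally that our dependence on $q$ is optimal for sums of bettors that each look at few tasks. The third is the conditional bound for polynomial time. The work is theoretical and has no experiments.

**Paper Organization.** Secs. 2 and 3 contain the setting and tools. Sec. 4 introduces the new component, and Sec. 5 explains its purpose. The regret bounds are in Sec. 6, the lower bounds in Sec. 7 and the statistical consequences in Sec. 8. Longer proofs are in the appendix.

**Previous Work.** Online methods built around one center [1, 2, 3] pay $\sqrt n$ times the dispersion of the targets on each task. Trace-norm methods exploit more structure. On $K$ clusters, the matrix bound of [4] gives $\tilde O(T\sqrt{Km}+\sqrt{nKT})$. Our polynomial-time bound improves its first term once $K\gg\sqrt{n/m}$, and our exhaustive variant replaces $K$ by $\log K$ in that term. Online learning of a dictionary of prescribed size is studied in [5], and of a small pool of kernel predictors in [6].

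The closest statistical result is [7, Thm. 1], which has the batch counterpart of our minimax rate. It assumes i.i.d. samples, a known dictionary size and exact non-convex minimization. Pairwise comparisons between tasks are used for mixed linear regression in [8].

We borrow several ideas:

- Coin betting and the link between wealth and regret are as in [9]. Adding the outputs of parameter-free learners is from [10].
- Controlling large sets of vectors through their small subsets comes from restricted isometry certification [11, 12].
- Our exhaustive variant combines one specialist per subset [13] with learning the betting vector by an inner algorithm [14]. Our filter resembles online decorrelation [15].
- Planted clique reductions for regret appear in [16] and, closest to ours, in [17]. The latter also uses a comparator equal to one point on selected blocks and to zero elsewhere.

## 2 SETTING

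Tasks $t=1,\dots,T$ arrive in order, with $n$ points each, and $T$ is unknown. In round $(t,i)$ the learner chooses $w_{t,i}\in\mathbb R^d$ and then sees $(x_{t,i},y_{t,i})$. Its regret against $\mathbf w=(w_t)_{t\le T}$ is
$$\mathrm{Reg}(\mathbf w)=\sum_{t,i}\Big(\ell(\langle x_{t,i},w_{t,i}\rangle,y_{t,i})-\ell(\langle x_{t,i},w_t\rangle,y_{t,i})\Big).$$

**Assumption 1 (as in [1]).** Each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\|x_{t,i}\|\le R$.

We set $R=L=1$. In general, divide the subgradients by $RL$ and multiply the bounds by $RL$. Let $g_{t,i}$ be a subgradient of the round's loss at $w_{t,i}$. Then $\|g_{t,i}\|\le1$ and
$$\mathrm{Reg}(\mathbf w)\le\sum_{t,i}\langle g_{t,i},w_{t,i}-w_t\rangle.\tag{1}$$
With $\Phi(a)=\sqrt{\log(1+24a^2)}$ and initial wealths $e,E>0$, the bound of [1, Thm. 5] is
$$eT+\sqrt n\sum_t\Big(2\sqrt2+\Phi\big(\tfrac{n\|w_t-\theta\|}{e}\big)\Big)\|w_t-\theta\|+E+\Big(2\sqrt2+\Phi\big(\tfrac{nT\|\theta\|}{E}\big)\Big)\|\theta\|\sqrt{nT}.\tag{2}$$

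A *group* is a non-empty set $I\subseteq[T]$. We write
$$S_t=-\sum_ig_{t,i},\quad M_t=\sum_ig_{t,i}g_{t,i}^\top,\quad S_I=\sum_{t\in I}S_t,\quad M_I=\sum_{t\in I}M_t,\quad m_I=\frac{\|M_I\|}{|I|},$$
where matrix norms are operator norms. Since $M_t\preceq\sum_ix_{t,i}x_{t,i}^\top$, we always have $m_I\le n$. If each task has orthonormal inputs, then $m_I\le1$. For i.i.d. inputs uniform on the sphere, $m_I$ is $O(1+n/d)$ in expectation.

## 3 PRELIMINARIES

A learner with initial wealth $\epsilon$ that outputs $v_k$ and receives $g_k$ has *wealth* $\epsilon-\sum_k\langle g_k,v_k\rangle$. We use two kinds of learner, always with $\|g_k\|\le1$.

**Krichevsky–Trofimov Learner.** $\mathrm{KT}(\epsilon)$ outputs $v_k=-\frac1k\big(\epsilon-\sum_{j<k}\langle g_j,v_j\rangle\big)\sum_{j<k}g_j$.

**Proposition 1 (Regret Bound for KT, [9, Cor. 5]).** For every $N$ and every vector $u$,
$$\sum_{k\le N}\langle g_k,v_k-u\rangle\le\epsilon+\Phi(N\|u\|/\epsilon)\,\|u\|\sqrt N.$$

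Taking $u=0$ shows that the wealth of KT is non-negative.

**Bettors.** A bettor with current wealth $z_{k-1}$ picks a bet $\beta_k$ with $\|\beta_k\|\le\frac12$ and outputs $z_{k-1}\beta_k$. Thus $z_k=z_{k-1}(1-\langle g_k,\beta_k\rangle)>0$. We will use
$$\log(1+x)\ge x-x^2\qquad(|x|\le\tfrac12).\tag{3}$$
Bet sizes come from the grid $\mathcal G=\{2^{-j}:1\le j\le\lceil\frac12\log_2(n+4)\rceil\}$, which satisfies $|\mathcal G|\le2n$.

**Lemma 2 (Choice of the Bet Size).** Let $H>0$ and $0\le V\le nH$. If $\eta y-\eta^2V\le H$ for all $\eta\in\mathcal G$, then $y\le3\sqrt{H(V+4H)}$.

**Proof.** The number $\eta^*=\sqrt{H/(V+4H)}$ lies in $[(n+4)^{-1/2},\frac12]$. Take $\eta\in\mathcal G\cap[\eta^*/2,\eta^*]$ in $y\le H/\eta+\eta V$. ∎

## 4 PARAMETER-FREE BETTING ON TUPLES OF TASKS

Our new component bets that a direction which was useful on a few past tasks will be useful on a few later ones.

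> **Algorithm 1 (Group Learner of Order $q$).** Input: $E>0$ and an integer $1\le q\le n$.
>
> 1. *Monitors.* For each $t\ge1$, run $\mathrm{KT}\big(\frac{E}{4t(t+1)}\big)$ on task $t$ only.
> 2. *Tuple bettors.* For each $1\le r\le q$, each $0=t_0<t_1<\dots<t_{2r}$ and each $\eta\in\mathcal G$, run a bettor with initial wealth
> $$\frac{E}{4q|\mathcal G|}\prod_{k=1}^{2r}\frac1{(t_k-t_{k-1})(t_k-t_{k-1}+1)}.$$
> Let $P=\{t_1,\dots,t_r\}$ and $P'=\{t_{r+1},\dots,t_{2r}\}$. The bet is $\eta S_P/\|S_P\|$ in every round of the tasks in $P'$. It is zero in all other rounds, and also if $S_P=0$.
> 3. Output the sum of all these outputs.

Since $\sum_{j\ge1}\frac1{j(j+1)}=1$, the total initial wealth is $E/2$.

The algorithm has a finite implementation. During task $t$, only bettors with $t\in P'$ are active. Those with the same $r$, the same $\eta$ and the same indices up to $t$ have made identical bets, so they can be merged. Their combined initial wealth is obtained by dropping the later factors of the product. This leaves at most $q|\mathcal G|t^{2q-1}$ bettors. For $q=1$, a round costs $O(t(d+\log n))$ operations.

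The key property is that modest wealth constrains groups of every size, although each bettor sees at most $2q$ tasks. For $\Xi\ge0$, put
$$\Lambda=8\log\big(7nT(1+\Xi/E)\big),\qquad\bar m_I=m_I+4\Lambda,$$
$$\Psi_q(I)=\sqrt\Lambda\left[\sqrt{n|I|}+4|I|\Big(\frac{n\bar m_I}{q}\Big)^{1/4}+3|I|\,\lceil\log_2|I|\rceil\sqrt{\bar m_I}\right].$$
In our bounds, $\tilde O$ hides absolute constants and powers of $\Lambda$.

**Proposition 3 (Low-Wealth Certificate for Alg. 1).** If the wealth of Alg. 1 after $T$ tasks is at most $\Xi>0$, then $\|S_I\|\le\Psi_q(I)$ for every group $I$.

**Proof Sketch.** The monitors bound each $\|S_t\|$, and the tuple bettors bound each $\langle S_P,S_{P'}\rangle$. Cut $I$ into an earlier and a later half. Averaging over random $P$ and $P'$ in the two halves bounds the inner product of their sums. Recursion on the halves then bounds $\|S_I\|$. The full proof is in App. A. ∎

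## 5 MOTIVATION FOR THE GROUPS

Take any groups $I_1,\dots,I_K$, possibly overlapping, and any non-zero biases $\theta_1,\dots,\theta_K$. Define residuals $u_t$ by
$$w_t=\theta+\sum_{j:\,t\in I_j}\theta_j+u_t.\tag{4}$$
Disjoint groups describe clusters, and nested groups describe hierarchies.

If the groups were known, one copy of KT per group would learn $\theta_j$ at cost $\|\theta_j\|\sqrt{n|I_j|}$, up to logarithms. Bound (2) must instead treat $\theta_j$ as a private deviation of each member, at a cost of up to $\|\theta_j\||I_j|\sqrt n$.

We call the coefficient of $\|\theta_j\||I_j|$ the *membership price*. It is zero for known groups and $\sqrt n$ in (2). The first term of $\Psi_q$ is the cost with known groups, and the other two terms give our membership price.

## 6 LEARNING THE BIASES

> **Algorithm 2 (Parameter-Free Algorithm with Group Biases).** Input: $e,E>0$ and $q$. In each round, let $w_{t,i}$ be the sum of the outputs of
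>
> 1. $\mathrm{KT}(e)$, restarted at each task;
> 2. $\mathrm{KT}(E/2)$, never restarted;
> 3. Alg. 1.
>
> Send $g_{t,i}$ to all three.

**Theorem 4 (Across-Tasks Regret Bound for Alg. 2).** Let Asm. 1 hold. For every $T$, every $\mathbf w$ and every decomposition (4) with $K\ge0$,
$$\mathrm{Reg}(\mathbf w)\le\mathrm A+\mathrm B+\mathrm C,$$
where, with $\Xi=n\sum_j|I_j|\|\theta_j\|$,
$$\mathrm A=eT+\sqrt n\sum_t\Phi\big(\tfrac{n\|u_t\|}e\big)\|u_t\|,\qquad \mathrm B=E+\Big(2+\Phi\big(\tfrac{nT\|\theta\|}E\big)\Big)\|\theta\|\sqrt{nT},$$
$$\mathrm C=\sum_{j=1}^K\|\theta_j\|\,\Psi_q(I_j).$$

**Proof.** By (4), the right side of (1) is the sum of three linear regrets. By Prop. 1, the first learner has regret at most A against $(u_t)_t$. The second has regret at most $\mathrm B-E/2$ against $\theta$, because $\Phi(2a)\le\Phi(a)+2$.

Let $Z\ge0$ be the final wealth of Alg. 1. Its regret against the remaining part of (4) equals
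$$E/2-Z+\sum_j\langle S_{I_j},\theta_j\rangle.\tag{5}$$
Since $\|S_I\|\le n|I|$, the sum in (5) is at most $\Xi$. Hence (5) is at most $E/2$ if $Z\ge\Xi$. If $Z<\Xi$, Prop. 3 bounds it by $E/2+\mathrm C$. ∎

With $K=0$, the bound is at most (2) for the same $e$ and $E$. So it is never worse, and it may be minimized over all decompositions after the data are seen. It also decreases with $q$, so $q$ needs no validation.

A single dominant input direction makes $m_I$ large, even if that direction is irrelevant to the biases. The next result, proved in App. B, removes this weakness. Put
$$\sigma_j=\max\Big\{1,\frac{\theta_j^\top M_{I_j}\theta_j}{|I_j|\,\|\theta_j\|^2}\Big\},\qquad H_j=|I_j|\log\frac{3T}{|I_j|}+\Lambda.$$

**Theorem 5 (Directional Regret Bounds).** Alg. 1 can be replaced by either of two learners, so that Thm. 4 holds with the following term C.

(a) For an *exhaustive* learner, which takes exponential time,
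$$\mathrm C=\sum_j\|\theta_j\|\Big(6\sqrt{n|I_j|}+3\sqrt{H_j|I_j|\sigma_j}+6H_j\Big).$$

(b) For a *filtered* learner, which takes polynomial time,
$$\mathrm C=\tilde O\Big(\sum_j\|\theta_j\|\big(\sqrt{n|I_j|}+|I_j|\,n^{1/3}\sigma_j^{1/6}\big)\Big).$$

Up to logarithms, these divide the membership price $\sqrt n$ by $(n/\sigma_j)^{1/2}$ and $(n/\sigma_j)^{1/6}$, respectively.

Overlapping groups also represent real coefficients. This gives a parameter-free method for shared representations, a question raised in the conclusion of [1].

**Corollary 6 (Dictionaries).** Suppose $\|M_t\|\le m$ for all $t$, with $1\le m\le n$, and put $\kappa=(nm/q)^{1/4}+\sqrt m$. Let $w_t=\theta+u_t+\sum_jc_{j,t}v_j$, with unit vectors $v_j$ and $c_j\in\mathbb R^T$. Then Alg. 2 satisfies
$$\mathrm{Reg}(\mathbf w)\le\mathrm A+\mathrm B+\tilde O\Big(\sum_j\big(\sqrt n\,\|c_j\|_2+\kappa\|c_j\|_1\big)\Big).$$

**Proof.** Treat the positive and negative parts of each $c_j$ separately, so that it suffices to consider one atom $v$ with $c\ge0$. Sort the entries as $c_{(1)}\ge\dots\ge c_{(T)}\ge c_{(T+1)}=0$ and put $\alpha_k=c_{(k)}-c_{(k+1)}$. Give the bias $\alpha_kv$ to the group of the $k$ largest entries. Then
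$$\sum_k\alpha_kk=\|c\|_1,\qquad\sum_k\alpha_k\sqrt k\le\sum_k\frac{c_{(k)}}{\sqrt k}\le\|c\|_2\sqrt{1+\log T}.$$
Now apply Thm. 4. ∎

Let $\mathcal W_K$ be the set of sequences in the unit ball that take at most $K$ values. The table compares bounds on $\mathcal W_K$, with $e=E=1$ and logarithms omitted. Its last column takes $m=1$, $T=n^2$ and $K=n$ equally frequent orthonormal centers.

| Method | Regret bound | Per task in the example |
|---|---|---|
| One bias [1] | $T\sqrt n$ | $n^{1/2}$ |
| Trace norm [4] | $T\sqrt{Km}+\sqrt{nKT}$ | $n^{1/2}$ |
| Alg. 2, $q=1$ | $T(nm)^{1/4}+\sqrt{nKT}$ | $n^{1/4}$ |
| Alg. 2, $q=n$ | $T\sqrt m+\sqrt{nKT}$ | $1$ |

## 7 LOWER BOUNDS

In this section learners are deterministic, as ours are. We use the loss $\ell(\hat y,y)=-y\hat y$ with $y=\pm1$, which satisfies Asm. 1. The learner's *gain* is $G=\sum_{t,i}y_{t,i}\langle x_{t,i},w_{t,i}\rangle$, and
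$$\mathrm{Reg}(\mathbf w)=\sum_t\langle S_t,w_t\rangle-G.$$
The proofs are in App. C.

**Theorem 7 (Minimax Regret).** Take integers $1\le m\le n\le d$ and $2\le K\le T$, and let $h=\min\{\lfloor\log_2K\rfloor,\lfloor n/m\rfloor\}$. For every learner there are data with $\|M_t\|\le m$ and a sequence $\mathbf w\in\mathcal W_K$ such that
$$\mathrm{Reg}(\mathbf w)\ge\tfrac14\big(T\sqrt{mh}+\sqrt{nKT}\big).$$
If $\log(2nT)\le m\le n/\log(2nT)$, the minimax regret is $\Theta(T\sqrt{m\log K}+\sqrt{nKT})$, and the exhaustive variant attains it.

Thus $q=n$ is optimal up to logarithms for all $m$. The theorem also shows that no polynomial improvement of $T\sqrt n$ is possible when $m=n$ or $K=T$.

Call a learner *$k$-local with endowment $\epsilon>0$* if $\epsilon+G$ is a countable sum of non-negative functions, each depending on the data of a fixed set of at most $k$ tasks. Alg. 1, which alone is responsible for the term C, is $2q$-local.

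**Theorem 8 (Local Learners).** Let $m$ divide $n$, and let $d\ge n/m$, $a\ge16\sqrt k$ and $T\ge8ka^2$. For every $k$-local learner there are data with $\|M_t\|=m$, a group $I$ of size $a$ and a unit vector $v$ with the following property. For all $\rho\ge0$, the regret against $w_t=\rho v\mathbf 1\{t\in I\}$ is at least
$$\tfrac12\rho a\,(nm/k)^{1/4}-10\epsilon.$$

For arbitrary efficient learners we use the *bipartite planted clique conjecture* [18, Conj. 2.3]. Let $n$ and $T$ be polynomially related, $k_1=o(\sqrt n)$ and $k_2=o(\sqrt T)$. Consider a uniform $n\times T$ sign matrix, and the same matrix with a random $k_1\times k_2$ submatrix set to $+1$. The conjecture states that no polynomial-time test distinguishes the two with vanishing error.

**Theorem 9 (Polynomial-Time Learners).** Assume this conjecture, and fix $\delta\in(0,\frac14)$ and an integer $p\ge1$. No polynomial-time learner guarantees, for all $n,T,d$, all data with $\|M_t\|\le1$ and all $w_t=\vartheta\mathbf 1\{t\in I\}$,
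$$\mathrm{Reg}(\mathbf w)\le(nT)^p+\|\vartheta\|\big(n^p|I|^{1-\delta}+n^{1/4-\delta}|I|\big)\log^p\big(2nT(1+\|\vartheta\|)\big).$$

So the membership price $n^{1/4}$ obtained with $q=1$ cannot be lowered by a power of $n$, even if the other terms are allowed to grow substantially.

## 8 STATISTICAL SETTING

Suppose task $t$ is an i.i.d. sample from $\mu_t$, whose risk has a minimizer $w_{\mu_t}$. For multi-task learning we return $\frac1n\sum_iw_{t,i}$ on task $t$.

For meta-learning, the $\mu_t$ and a new task are also i.i.d. Following the conversion in [2], we draw $\hat t$ uniformly from $[T]$ and restore the state of the algorithm just before task $\hat t$. We then run it on the new task and average the iterates.

**Corollary 10 (Risk Bounds for Alg. 2).** The expected average multi-task excess risk and the expected excess transfer risk are both at most $\mathbb E[\mathrm A+\mathrm B+\mathrm C]/(nT)$, evaluated at $w_t=w_{\mu_t}$.

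In particular, let $e=E=1$. Suppose that the minimizers take at most $K$ values in the unit ball and that $\mathbb E\|\sum_ix_{t,i}x_{t,i}^\top\|\le m$, with $m\ge1$. Then both risks are
$$\tilde O\Big(\frac\kappa n+\sqrt{\frac K{nT}}\Big).$$

**Proof.** Each $w_{t,i}$ is chosen before its datapoint, so its expected loss equals its expected risk. By convexity, the multi-task excess risk is at most $\mathbb E\,\mathrm{Reg}/(nT)$. A new task placed in position $\hat t$ has the same joint law with the past as task $\hat t$, which gives the transfer bound.

For the last claim, group the tasks by their minimizer. Then $\sum_j\sqrt{|I_j|}\le\sqrt{KT}$ and $\sum_j|I_j|m_{I_j}\le\sum_t\|M_t\|$. Apply Jensen's inequality to the terms of $\Psi_q$ that involve $m_I$. ∎

For $m=O(1)$ and many tasks, the excess risk is $\tilde O(n^{-3/4})$ in polynomial time. For well-separated clusters, the bounds of [1] remain of order $n^{-1/2}$.

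## 9 CONCLUSION

The guarantee for one common bias extends, at no loss, to a bias for every group of tasks. When the tasks' Gram matrices have bounded norm, the membership price falls from $\sqrt n$ to $\tilde O(n^{1/4})$ in polynomial time, and to $\tilde O(1)$ without a time limit.

Unlike the method of [1], ours has memory and time per round that grow with the number of tasks. It would be useful to know how much of this growth is needed. Two exponents also remain open. For directional bounds with $\sigma_j=1$, the best polynomial-time exponent lies between $1/4$ (conditionally) and $1/3$. Moreover, Thm. 9 uses rare groups, so it does not determine the best efficient rate for a few large ones.

## References

[1] G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

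[3] N. Cesa-Bianchi, P. Laforgue, A. Paudice, M. Pontil. Multitask online mirror descent. arXiv:2106.02393.

[4] D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.

[5] P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.

[6] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. NeurIPS, 2020.

[7] A. Maurer, M. Pontil, B. Romera-Paredes. Sparse coding for multitask and transfer learning. ICML, 2013.

[8] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[9] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[10] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[11] P. Koiran, A. Zouzias. Hidden cliques and the certification of the restricted isometry property. arXiv:1211.0665.

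[12] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.

[13] W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. NeurIPS, 2012.

[14] A. Cutkosky, T. Sarlós. Matrix-free preconditioning in online learning. ICML, 2019.

[15] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.

[16] P. Awasthi, M. Charikar, K. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.

[17] A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

[18] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020; arXiv:2005.08099.

# APPENDIX

App. A proves the certificate, App. B constructs the two variants, and App. C proves the lower bounds.

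## A PROOF OF PROP. 3

Every component has non-negative wealth, so each has wealth at most $\Xi$.

**Step 1: single tasks.** The monitor of task $t\le T$ has initial wealth at least $E/(8T^2)$. If $S_t\ne0$, apply Prop. 1 with $u=\Xi S_t/\|S_t\|$ and divide by $\Xi$. This gives
$$\|S_t\|\le1+\sqrt n\,\Phi(8nT^2\Xi/E)\le1+\sqrt{n\Lambda/2}\le\sqrt{n\Lambda},\tag{6}$$
where we used $1+24\cdot64\le7^4$ and $\Lambda\ge8\log7$.

**Step 2: tuples.** Let $P,P'\subseteq[T]$ both have size $r\le q$, with $\max P<\min P'$. All gaps in the tuple are at most $T-1$, so its bettors have initial wealth at least $E/(8n^2T^{4r})$. The logarithm of the ratio of final to initial wealth is therefore at most $r\Lambda$.

For $v=S_P/\|S_P\|$, inequality (3) gives
$$\eta\langle v,S_{P'}\rangle-\eta^2v^\top M_{P'}v\le r\Lambda\qquad(\eta\in\mathcal G).$$
Since $v^\top M_{P'}v\le nr$, Lemma 2 applies and yields
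$$\langle S_P,S_{P'}\rangle\le3\sqrt{r\Lambda\big(S_P^\top M_{P'}S_P+4r\Lambda\|S_P\|^2\big)}.\tag{7}$$
This also holds when $S_P=0$.

**Step 3: two halves.** Fix $I$, and put $a=|I|$ and $\gamma=3\sqrt{\Lambda a\bar m_I}$. Let $J\subseteq I$ have size $b\ge2$. Let $J_1$ be its earliest $b_1=\lfloor b/2\rfloor$ elements and $J_2$ the other $b_2$ elements.

Put $r=\min\{q,b_1\}$, and draw independent uniform $r$-subsets $P\subseteq J_1$ and $P'\subseteq J_2$. We have $\|\mathbb EM_{P'}\|\le\frac r{b_2}\|M_I\|$ and $4r\Lambda\le\frac r{b_2}4\Lambda a$. Averaging (7) and using Jensen's inequality,
$$\frac{r^2}{b_1b_2}\langle S_{J_1},S_{J_2}\rangle\le\frac{\gamma r}{\sqrt{b_2}}\sqrt{\mathbb E\|S_P\|^2}.\tag{8}$$

We claim that
$$\frac{b_1}r\sqrt{\mathbb E\|S_P\|^2}\le\|S_{J_1}\|+b_1\sqrt{n\Lambda/q}.\tag{9}$$
If $r=b_1$, then $P=J_1$ and the claim is immediate. Otherwise $r=q$. A given element lies in $P$ with probability $p_1=r/b_1$, and a given pair with probability $p_2\le p_1^2$. By (6),
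$$\mathbb E\|S_P\|^2=p_2\|S_{J_1}\|^2+(p_1-p_2)\sum_{t\in J_1}\|S_t\|^2\le p_1^2\|S_{J_1}\|^2+rn\Lambda,$$
which proves (9).

Combining (8) and (9) with $b_2\le b$ and $2b_1\le b$, we get
$$\|S_J\|^2\le\|S_{J_1}\|^2+\|S_{J_2}\|^2+2\gamma\sqrt b\,\|S_{J_1}\|+\gamma b^{3/2}\sqrt{n\Lambda/q}.\tag{10}$$

**Step 4: recursion.** Start from the partition $\{I\}$ at level $0$. At each level, split every block that is not a singleton as in Step 3. At level $\tau=\lceil\log_2a\rceil$ all blocks are singletons. At level $k<\tau$ they have size at most $\lceil a/2^k\rceil\le2^{1-k}a$.

Let $F_k^2$ be the sum of $\|S_J\|^2$ over the blocks of level $k$. The block sizes add up to $a$, so summing (10) and applying Cauchy–Schwarz gives
$$F_k^2\le(F_{k+1}+\gamma\sqrt a)^2+x_k,\qquad x_k=2^{(1-k)/2}\gamma a^{3/2}\sqrt{n\Lambda/q}.$$
For non-negative numbers, $\sqrt{(u+y)^2+x}\le\sqrt{u^2+x}+y$. Backward induction therefore gives
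$$\|S_I\|=F_0\le\Big(F_\tau^2+\sum_{k<\tau}x_k\Big)^{1/2}+\tau\gamma\sqrt a.$$
Here $F_\tau^2\le an\Lambda$ by (6), and $\gamma\sqrt a=3a\sqrt{\Lambda\bar m_I}$. Since $\sum_{k\ge0}2^{(1-k)/2}<5$, we also have $\sum_kx_k\le15\Lambda a^2\sqrt{n\bar m_I/q}$. Substituting these gives $\|S_I\|\le\Psi_q(I)$. ∎

## B PROOF OF THM. 5

Both learners are sums of components with non-negative wealth and total initial wealth $E/2$. By the argument following (5), it suffices to bound $\langle S_I,v\rangle$ for unit $v$, assuming that every component ends with wealth at most $\Xi$. Put $a=|I|$ and $\sigma=\max\{1,v^\top M_Iv/a\}\le n$.

### B.1 EXHAUSTIVE LEARNER

For every $I\subseteq[T]$ and $\eta\in\mathcal G$, run a bettor with initial wealth
$$z_0=\frac E{2|\mathcal G|}\int_0^1p^{|I|}(1-p)^{T-|I|}\,dp=\frac{E}{2|\mathcal G|(T+1)\binom T{|I|}}.$$
It is active only on the tasks of $I$, and it bets $\eta v_k$ in its $k$-th active round. Here $v_k$ is projected gradient descent on the unit ball, with $v_1=0$ and steps $1/\sqrt{2k}$, applied to the convex functions
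$$f_k(v)=-\eta^{-1}\log(1-\eta\langle g_k,v\rangle).$$
Merging the sets that agree on $[t]$ gives the same formula for $z_0$, with $t$ in place of $T$. So the learner does not need $T$.

The gradients of $f_k$ have norm at most $2$, and the ball has diameter $2$. Over $N=na$ rounds, the standard gradient descent bound [1, Prop. 2] gives regret at most $4\sqrt{2N}\le6\sqrt N$. By (3), the final wealth $z$ satisfies
$$\log(z/z_0)=-\eta\sum_kf_k(v_k)\ge\eta\big(\langle S_I,v\rangle-6\sqrt{na}\big)-\eta^2a\sigma.$$
On the other hand, $\log(z/z_0)\le H:=a\log(3T/a)+\Lambda$. Since $a\sigma\le nH$, Lemma 2 gives
$$\langle S_I,v\rangle\le6\sqrt{na}+3\sqrt{Ha\sigma}+6H.\qquad∎$$

### B.2 FILTERED LEARNER

**The filter.** Fix $\lambda\ge1$ and one task. Let $\Gamma$ be the $n\times d$ matrix whose rows are the subgradients $g_i$. Let $Q$ be the strictly lower triangular part of $\Gamma\Gamma^\top$, and put
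$$U=(\mathrm{Id}+Q/\lambda)^{-1},\qquad\tilde\Gamma=U\Gamma.$$
Let $\tilde g_i$ be the rows of $\tilde\Gamma$, and $\xi_i$ the rows of $\mathrm{Id}-U=QU/\lambda$. Then
$$\xi_i=\frac1\lambda\sum_{j<i}\langle g_i,g_j\rangle U_{j\cdot}\,,\qquad g_i=\tilde g_i+\Gamma^\top\xi_i.\tag{11}$$
The vector $\xi_i$ is supported on indices below $i$. Hence $(\tilde g_i,\xi_i)$ is the image of $g_i$ under a linear map that is known before round $i$.

The diagonal entries of $\Gamma\Gamma^\top$ are at most $1$, so $U^{-1}+U^{-\top}\succeq(2-\frac1\lambda)\mathrm{Id}+\frac1\lambda\Gamma\Gamma^\top$. Multiplying by $U$ on the left and $U^\top$ on the right,
$$U+U^\top\succeq\big(2-\tfrac1\lambda\big)UU^\top+\tfrac1\lambda\tilde\Gamma\tilde\Gamma^\top.$$
We draw two consequences. The first uses $U+U^\top-UU^\top\preceq\mathrm{Id}$. The second reads off the diagonal, where $U_{ii}=1$ and $(UU^\top)_{ii}=1+\|\xi_i\|^2$. They are
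$$\Big\|\sum_i\tilde g_i\tilde g_i^\top\Big\|\le\lambda,\qquad\|\tilde g_i\|^2+\lambda\|\xi_i\|^2\le1.\tag{12}$$

**The learner.** For each $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, run a copy of Alg. 1 with $q=1$, dividing $E$ equally among the copies. The tuple bettors receive $\tilde g_{t,i}$, and the monitors receive $(\tilde g_{t,i},\sqrt\lambda\,\xi_{t,i})$. By (12), these vectors have norm at most $1$.

Each output is mapped to $\mathbb R^d$ by the adjoint of the corresponding linear map, which leaves its wealth unchanged. All of this takes polynomial time.

**The bound.** Dividing $E$ at most doubles $\Lambda$. With $\tilde S_t=-\sum_i\tilde g_{t,i}$, Step 1 of App. A gives
$$\|\tilde S_t\|^2+\lambda\Big\|\sum_i\xi_{t,i}\Big\|^2\le2n\Lambda.$$
Steps 2–4 then apply to the filtered vectors. By (12) and $\lambda\le2n$, they give $\|\tilde S_I\|=\tilde O(\sqrt{na}+a(n\lambda)^{1/4})$.

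By (11) and Cauchy–Schwarz,
$$\langle S_I-\tilde S_I,v\rangle\le\sum_{t\in I}\Big\|\sum_i\xi_{t,i}\Big\|\sqrt{v^\top M_tv}\le a\sqrt{2n\Lambda\sigma/\lambda}.$$
Choose $\lambda$ within a factor $2$ of $n^{1/3}\sigma^{2/3}\in[1,n]$. Then $(n\lambda)^{1/4}$ and $\sqrt{n\sigma/\lambda}$ are both $O(n^{1/3}\sigma^{1/6})$. ∎

## C PROOFS OF THE LOWER BOUNDS

In each construction the inputs are fixed, and $\mathbf e_c$ denotes a basis vector. Let $\mathbb E_0$ be expectation under independent uniform labels. Every learner has $\mathbb E_0G=0$.

### C.1 PROOF OF THM. 7

By Khintchine's inequality, a sum of $N$ uniform signs has expected absolute value at least $\sqrt{N/2}$.

First, let each task show each of $\mathbf e_1,\dots,\mathbf e_h$ exactly $m$ times, with all remaining inputs zero. Choose $w_t\in\{\pm h^{-1/2}\}^h$ to match the signs of $S_t$. There are $2^h\le K$ such vectors, and the expected regret is at least $T\sqrt{mh/2}$.

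Second, let each task show $\mathbf e_1,\dots,\mathbf e_n$. Partition the tasks into $K$ groups, each of size at least $T/(2K)$. On group $I$, use the vector in $\{\pm n^{-1/2}\}^n$ that matches the signs of $S_I$. The expected regret is at least $\frac12\sqrt{nKT}$.

The larger of the two bounds is at least their average, which proves the lower bound.

In the stated range of $m$ we have $h\ge\frac12\log K$. For the upper bound, apply Thm. 5(a) with $e=E=1$ and $\theta=u_t=0$. Then
$$\mathrm A+\mathrm B=T+1,\qquad\sigma_j\le m,\qquad\Lambda=O(\log(2nT)).$$
By concavity, $\sum_jH_j\le T\log(3K)+K\Lambda$. Cauchy–Schwarz now gives
$$\mathrm C=O\Big(\sqrt{nKT}+T\sqrt{m\log K}+\sqrt{m\Lambda KT}+T\log K+K\Lambda\Big).$$
The first two terms absorb the last three, because $m\Lambda=O(n)$, $\log K\le m$, $\Lambda^2=O(n)$ and $K\le T$. ∎

### C.2 PROOF OF THM. 8

Each task shows each of $\mathbf e_1,\dots,\mathbf e_{n/m}$ exactly $m$ times. Draw a uniform set $I$ of size $a$ and uniform signs $\zeta\in\{\pm1\}^{n/m}$. Put $\delta=(nmk)^{-1/4}$ and $v=\zeta/\sqrt{n/m}$. Given $I$ and $\zeta$, the labels are independent. The label of $\mathbf e_c$ has mean $\delta\zeta_c$ on tasks in $I$ and mean zero elsewhere.

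**The comparator's gain is large.** The variable $\sqrt{n/m}\,\langle S_I,v\rangle$ is a sum of $an$ independent signs of mean $\delta$. By Chebyshev's inequality,
$$\langle S_I,v\rangle\ge\tfrac a2(nm/k)^{1/4}\tag{13}$$
fails with probability at most $4/(an\delta^2)\le\frac14$.

**Small sets look nearly uniform.** Let $L_J$ be the density of the labels of the tasks in $J$ relative to uniform labels, given $J\subseteq I$ and averaged over $\zeta$. For $|J|=j\le k$,
$$\mathbb E_0L_J^2=\Big(\frac{(1+\delta^2)^{mj}+(1-\delta^2)^{mj}}2\Big)^{n/m}\le\cosh(mj\delta^2)^{n/m}\le\exp\Big(\frac{j^2}{2k}\Big)\le\exp(j/2).$$
Let $\mathcal E$ be the event that $L_J\le(8a)^{|J|}$ for all $J\subseteq I$ with $|J|\le k$. Given $I$, the mean of such an $L_J$ is $\mathbb E_0L_J^2$. By Markov's inequality and a union bound,
$$\Pr(\mathcal E^c)\le\sum_{j\ge1}\frac{a^j}{j!}\cdot\frac{\exp(j/2)}{(8a)^j}<\frac14.$$

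**The learner's gain is small.** Write $\epsilon+G=\sum_bZ_b$, where $Z_b\ge0$ depends on a set $J_b$ of at most $k$ tasks. Changing measure on these tasks gives
$$\mathbb E[Z_b\mathbf 1_{\mathcal E}\mid I]\le(8a)^{|J_b\cap I|}\,\mathbb E_0Z_b.$$
Since $\Pr(J\subseteq I)\le(a/T)^{|J|}$,
$$\mathbb E(8a)^{|J_b\cap I|}=\sum_{J\subseteq J_b}(8a-1)^{|J|}\Pr(J\subseteq I)\le\Big(1+\frac{8a^2}T\Big)^k\le\exp(1).$$
Moreover $\sum_b\mathbb E_0Z_b=\epsilon$. By Markov's inequality, $\Pr(\mathcal E\text{ and }\epsilon+G>11\epsilon)<\frac14$.

The three failure probabilities add up to less than one. Some outcome therefore satisfies both (13) and $G\le10\epsilon$. ∎

### C.3 PROOF OF THM. 9

Suppose such a learner exists. Take
$$k_1=\lceil n^{1/2-\delta}\rceil,\qquad k_2=\lceil n^{p/\delta}\rceil,\qquad T=k_2^3.$$
These parameters are covered by the conjecture. Given a sign matrix $X$, run the learner with $d=n$, $x_{t,i}=\mathbf e_i$ and $y_{t,i}=X_{it}$, so that $M_t=\mathrm{Id}$. Compute $Z=(nT)^p+G$, and answer "planted" if $Z\ge(nT)^{p+1}$.

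The guarantee at $\vartheta=0$ implies $Z\ge0$ for every $X$. For uniform $X$ we have $\mathbb E_0Z=(nT)^p$, so the test errs with probability at most $1/(nT)$.

For planted $X$, let $I$ be the set of planted columns. Let $\vartheta$ be the indicator of the planted rows, scaled to have norm $(nT)^{p+1}$. Then $\langle S_I,\vartheta\rangle=\|\vartheta\|k_2\sqrt{k_1}$. Since $n^pk_2^{-\delta}\le1$, the guarantee gives
$$Z\ge\|\vartheta\|\,k_2\Big(n^{1/4-\delta/2}-\big(1+n^{1/4-\delta}\big)\,O(\log^pn)\Big)\ge(nT)^{p+1}$$
for all large $n$. The test thus runs in polynomial time and has vanishing error, which contradicts the conjecture. ∎
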